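# Limits of the Hamiltonian Method for Evolutionary Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial game is open to the methods of equilibrium statistical mechanics when its stationary state has a short-range Hamiltonian. We determine when this happens on a $d$-dimensional torus of side $N\ge5$, for players who have finitely many strategies, treat their nearest neighbors alike, and switch at positive rates. Either the exact Hamiltonian is nearest-neighbor, or it couples players at distance at least $N/4$. Under logit updating, a matrix game is of the first kind if and only if it is a potential game, in every dimension and at every positive temperature. The Public Goods game with punishment therefore qualifies only when the fine equals the cost of punishing. For that game, the Fermi rule leads to the same conclusion apart from at most finitely many temperatures. On the infinite chain, every translation-invariant Hamiltonian of range $m\ge2$ misses a symmetric stationary state of a game of the second kind by at least $\exp(-Cm^2\ln m)$ in relative entropy per player. Some irreversible games are solvable nonetheless. For three strategies on a ring under logit updating, they form an explicit four-parameter family of Rock-Paper-Scissors type.

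---

Whether cooperation persists in a structured population is a question about a stationary state, the distribution of strategies that remains after many rounds of revision. If this distribution has a short-range Hamiltonian, transfer matrices and the theory of spin systems become available. Adami and Hintze [1] proposed such a treatment of evolutionary games. They obtained closed formulas for the Public Goods game on a ring, with and without punishment, from the Boltzmann weights of a focal player and its two neighbors. They also suggested that Hamiltonian methods would extend to Rock-Paper-Scissors games, and might give an Onsager-type solution in two dimensions.

One class of games is known to have such Hamiltonians. In a potential game [2], noisy best response obeys detailed balance and the potential plays the part of minus the energy [3,4]. This class contains the symmetric two-strategy matrix games that were later mapped to Ising chains [5,6]. Outside it detailed balance fails, but this does not settle the matter, because irreversible dynamics can have Gibbs stationary states [7–9]. Godrèche [10] found that irreversible dynamics preserving the ferromagnetic Ising measure must treat neighbors asymmetrically. There the Hamiltonian is prescribed and the spins have two states. Fredes and Marckert [11] gave algebraic criteria for the invariance of a Markov law of given memory. They excluded all memories at once for the voter and contact processes, which have absorbing states. For a game with positive rates, the difficulty is that the unknown Hamiltonian might have any range and any many-body terms.

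Here we remove that difficulty by using the fact that a player treats its neighbors alike. Evaluated on mirror-symmetric configurations, the master equation turns the longest coupling of a candidate Hamiltonian into a vanishing sum of squares. The device is in the spirit of reflection positivity [12], although we do not assume that property.

We first derive a criterion for general group games and apply it to matrix games. We then treat punishment, and bound the error of approximate Hamiltonians on the chain. Finally we construct Rock-Paper-Scissors games that can be solved. Two longer proofs are given in the Methods.

## A. Group games on a lattice

Players occupy the torus $(\mathbb Z/N)^d$ with $N\ge5$, and each has $k=2d$ neighbors. There are $q\ge2$ strategies. A player using $x$, whose neighbors use $n=(n_1,\dots,n_k)$, receives a payoff $\Pi(x|n)$ and switches to $y\ne x$ at rate $w(x\to y|n)$. **We assume throughout that these rates are positive, and that rates and payoffs are symmetric in $n_1,\dots,n_k$.** The two rules of interest, with $0<\beta=1/T<\infty$, are

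$$
w_{\rm logit}=\frac{e^{\beta\Pi(y|n)}}{\sum_z e^{\beta\Pi(z|n)}},\qquad
w_{\rm Fermi}=\frac1{1+e^{-\beta[\Pi(y|n)-\Pi(x|n)]}}. \tag{1}
$$

The logit rule samples the Boltzmann weights of the focal player. The Fermi rule is the one simulated in [1], up to the unit of time and with the sign that favors the higher payoff.

The stationary state $\pi$ is unique and positive, and it inherits the symmetries of the lattice. Its exact Hamiltonian is $H=-\ln\pi$. Let $\Delta_i^y$ denote the change in a function of the configuration $s$ when $s_i$ is replaced by $y$. We omit $y$ when it is arbitrary.

Two distinct sites are *coupled* if $\Delta_i\Delta_jH$ is not identically zero. The *range* of $H$ is the largest $\ell^\infty$ distance between coupled sites. Any sum of terms of diameter at most $m$ has range at most $m$, however many players each term involves.

Writing $n(i)$ for the strategies around site $i$, the stationary master equation is

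$$
\sum_iD_i(s)=0,\qquad
D_i=\sum_{y\ne s_i}\Big[e^{-\Delta_i^yH}\,w(y\to s_i|n(i))-w(s_i\to y|n(i))\Big]. \tag{2}
$$

Suppose that $H$ has range at most $m$, where $m\ge1$ and $N>4m$. Let $E\subset[-m,m]^d$ consist of the origin, its neighbors, and the sites coupled to it. Then $E=-E$, and $D_i$ depends only on the sites $i+E$.

Take $v\in E$ of largest Euclidean length, and suppose that $|v|>1$. Since $N>4m$,

$$
u,u'\in E,\quad u+u'\equiv2v\pmod N\quad\Longrightarrow\quad u=u'=v. \tag{3}
$$

Indeed, the congruence must be an equality, and $|v|$ is maximal. By (3), the sites $v$ and $-v$ are distinct and not coupled, and $D_0$ is the only term of (2) that can depend on both. The rates in $D_0$ depend on neither. Applying $\Delta_{-v}\Delta_v$ to (2) therefore gives

$$
\sum_{y\ne s_0}w(y\to s_0|n(0))\,e^{-\Delta_0^yH}\,(e^{a_y}-1)(e^{b_y}-1)=0, \tag{4}
$$

where $a_y=-\Delta_{-v}\Delta_0^yH$ and $b_y=-\Delta_v\Delta_0^yH$.

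The function $a_y$ depends only on the sites $U=-v+E$, and (3) shows that $U\cap(-U)=\{0\}$. Every pattern on $U$ thus extends to a configuration with $s_u=s_{-u}$ for all $u$. Choose such a configuration, and make the same replacement at $v$ and $-v$. Then $b_y=a_y$, so (4) is a sum of squares with positive weights and every $a_y$ vanishes. The pattern and the replacement were arbitrary, so $0$ and $-v$ are not coupled. This contradicts the choice of $v$.

Hence only neighbors are coupled. The lattice has no triangles, so Möbius inversion writes $H$ as a sum of site and bond terms. Averaging over lattice symmetries and sharing the site terms among the bonds, we obtain

$$
\pi(s)\propto\prod_{\langle ij\rangle}W(s_i,s_j), \tag{5}
$$

where the *bond matrix* $W$ is symmetric with positive entries. Now $D_i=D(s_i|n(i))$, with

$$
D(x|n)=\sum_{y\ne x}\Big[w(y\to x|n)\prod_{j=1}^k\frac{W(y,n_j)}{W(x,n_j)}-w(x\to y|n)\Big]. \tag{6}
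$$

Only $D_0$ involves two given opposite neighbors of the origin. By (2), its mixed difference in those two arguments vanishes. Since $D$ is symmetric in $n$, this holds for any two neighbors, and therefore

$$
D(x|n)=\sum_{j=1}^kf(x,n_j) \tag{7}
$$

for some function $f$.

Equation (2) becomes $\sum_{\langle ij\rangle}[f(s_i,s_j)+f(s_j,s_i)]=0$. A constant configuration gives $f(x,x)=0$. Changing one site then gives $f(x,y)=-f(y,x)$. Conversely, (7) with antisymmetric $f$ implies (2) on every torus.

We call the game *solvable* if (7) holds for all $x,n$, with some bond matrix $W$ and some antisymmetric $f$. We have proved the following.

**Theorem 1.** *If the game is solvable, its stationary state is (5) for every $N\ge5$. Otherwise, its exact Hamiltonian has range at least $N/4$ for every $N\ge5$.*

No range can exceed $N/2$, so the lower bound is optimal up to a factor of two.

Two further facts will be useful. First, multiply (7) by $\prod_jW(x,n_j)$ and sum over $x$. The inflows and outflows in (6) cancel, leaving

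$$
\sum_x\prod_{j=1}^kW(x,n_j)\sum_{j=1}^kf(x,n_j)=0\qquad\text{for all }n. \tag{8}
$$

Second, under either rule in (1), the game is solvable with $f=0$ exactly when it is a *potential game*. This means that some function $\Phi(s)$ changes by a player's payoff gain whenever that player switches.

To see this, note that a potential gives $\pi\propto e^{\beta\Phi}$ with detailed balance. Conversely, if $f=0$, the weights $\prod_jW(x,n_j)$ are stationary for a single player with frozen neighbors. They must then be proportional to $e^{\beta\Pi(x|n)}$, and $T\sum_{\langle ij\rangle}\ln W(s_i,s_j)$ is a potential.

## B. Prisoner's Dilemma and other matrix games

With two strategies, putting $n=(l,\dots,l)$ in (8) forces $f=0$. Under the rules (1), such a game is therefore solvable exactly when the gain from cooperating is an affine function of the number of cooperating neighbors. The Prisoner's Dilemma and the linear Public Goods game pass this test.

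With more strategies, (8) leaves room for irreversible solutions. For the logit rule, let $p(x|n)$ be the probability distribution proportional to $\prod_jW(x,n_j)$. Then (6) reads

$$
1+D(x|n)=\frac{e^{\beta\Pi(x|n)}}{p(x|n)\sum_ze^{\beta\Pi(z|n)}}. \tag{9}
$$

The solvable games are thus precisely those of the form

$$
\beta\Pi(x|n)=\sum_j\ln W(x,n_j)+\ln\Big[1+\sum_jf(x,n_j)\Big]+c(n), \tag{10}
$$

where $W$ and the antisymmetric $f$ satisfy (8), the bracket is positive, and $c$ is an arbitrary symmetric function.

Now consider a *matrix game*, $\Pi(x|n)=\sum_jA(x,n_j)$. It is a potential game exactly when

$$
A(x,y)+A(y,z)+A(z,x)=A(y,x)+A(z,y)+A(x,z)\quad\text{for all }x,y,z. \tag{11}
$$

Restrict (7) to neighborhoods in which $d$ players use $l$ and $d$ use $l'$. For either rule, the result is the ring equation for the matrix $dA$, with bond weights $W(x,y)^d$ and with $f$ multiplied by $d$. To rule out solvability it therefore suffices to treat $d=1$.

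On the ring, (7) and (9) give

$$
1+f(x,l)+f(x,l')=u(x,l)\,u(x,l')\,\rho(l,l'),
$$

where $u(x,l)=e^{\beta A(x,l)}/W(x,l)$ and $\rho>0$ does not depend on $x$. Dividing by the geometric mean of the equations for $(l,l)$ and $(l',l')$ removes $u$:

$$
\frac{1+f(x,l)+f(x,l')}{\sqrt{[1+2f(x,l)][1+2f(x,l')]}}
=\frac{\rho(l,l')}{\sqrt{\rho(l,l)\rho(l',l')}}.
$$

Compare $x=l$ with $x=l'$, and put $t=2f(l,l')$. We find

$$
(2+t)^2(1-t)=(2-t)^2(1+t),
$$

which reduces to $t^3=0$. Thus $f=0$.

This proves part (a) below. Parts (b) and (c) are proved in the Methods. In (b), $A_s=P(A+A^{\mathsf T})P/2$, where $P$ is the orthogonal projection onto vectors with zero sum.

**Theorem 2.** *Let $A$ be a matrix game that is not a potential game, in any dimension.*

*(a) Under the logit rule, it is not solvable at any $\beta>0$.*

*(b) Under the Fermi rule, suppose that $A_s$ has $q-1$ distinct eigenvalues on the vectors with zero sum. Then the game is solvable for at most finitely many $\beta>0$. If the entries of $A$ are algebraic numbers, it is not solvable at any algebraic $\beta>0$.*

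*(c) Under the Fermi rule, if $q=3$ and $A(x,y)$ depends only on $x-y$ modulo $3$, the game is not solvable at any $\beta>0$.*

Together with Theorem 1, part (a) is a converse to Blume's theorem [3] on these lattices. Allowing irreversibility, many-body terms, and any fixed range adds no matrix game to the class that Blume solved.

## C. Public Goods game with punishment

A strategy is now a pair $(c,p)\in\{0,1\}^2$, recording whether the player contributes and whether it punishes. With synergy $r$, fine $\epsilon\ge0$ and cost $\gamma\ge0$, the payoff is

$$
\Pi=\frac{r}{k+1}\Big(c+\sum_jc_j\Big)-c-\frac\epsilon k(1-c)\sum_jp_j-\frac\gamma k\,p\sum_j(1-c_j).
$$

For $k=2$ this is the game of [1]. It is a matrix game. Apart from terms that depend on only one of the two strategies, its matrix is

$$
A\big((c,p),(c',p')\big)=-\big[\epsilon(1-c)p'+\gamma p(1-c')\big]/k.
$$

This is symmetric when $\epsilon=\gamma$. Otherwise, (11) fails for the cooperator $(1,0)$, the defector $(0,0)$ and the moralist $(1,1)$. The eigenvalues required in Theorem 2(b) are $0$ and $\pm(\epsilon+\gamma)/2k$, which are distinct whenever $\epsilon\ne\gamma$.

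**Corollary.** *In every dimension, the game is solvable under both rules if $\epsilon=\gamma$. If $\epsilon\ne\gamma$, it is never solvable under the logit rule. Under the Fermi rule it is then solvable for at most finitely many $\beta$, none of them algebraic when $r,\epsilon,\gamma$ are algebraic.*

For example, take the ring of 1,024 players simulated in [1], with rational parameters and $\epsilon\neq\gamma$. Its exact Hamiltonian couples players at least 256 sites apart.

On the line $\epsilon=\gamma$, a routine calculation solves the ring. Put $\lambda=e^{\beta(1-r/3)}$ and $z=e^{-\beta\epsilon/2}$. Summing over the punishment variables leaves two interleaved chains with transfer matrix

$$
\begin{pmatrix}2&\sqrt\lambda\,(1+z)\\ \sqrt\lambda\,(1+z)&\lambda(1+z^2)\end{pmatrix}.
$$

As $N\to\infty$, the fraction of contributors minus the fraction of non-contributors tends to

$$
\frac{2-\lambda(1+z^2)}{\sqrt{[2-\lambda(1+z^2)]^2+4\lambda(1+z)^2}}.
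$$

This changes sign at $\lambda=2/(1+z^2)$. The single-site formula of [1] gives $\lambda=4/(1+z)^2$, so it is an approximation even on the solvable line when $\epsilon>0$.

Away from that line, one might hope that the distant couplings are weak enough to discard. The sum-of-squares argument also limits how weak they can be. The following bound, proved in the Methods, holds for all the rates allowed in Section A.

**Theorem 3.** *Consider a game with $d=1$ that is not solvable. Let $\pi$ be a translation- and reflection-invariant stationary state on the infinite chain, such as a limit point of the stationary states on rings. There is a constant $C$ such that, for every $m\ge2$ and every Gibbs state $\nu$ of a translation-invariant Hamiltonian of range at most $m$,*

$$
\lim_{L\to\infty}\frac1L\,\mathrm{KL}(\pi_L\|\nu_L)\ \ge\ \exp(-Cm^2\ln m).
$$

*Here $\pi_L$ and $\nu_L$ are the laws of $L$ consecutive players, and $\mathrm{KL}$ is relative entropy.*

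Reaching a small error $\delta$ per player therefore requires a range of at least a constant times $\sqrt{\ln(1/\delta)/\ln\ln(1/\delta)}$.

## D. Rock-Paper-Scissors games

Theorem 2 excludes the usual Rock-Paper-Scissors matrix under both rules. Group games, whose payoffs need not be additive over neighbors, leave more freedom.

Define the antisymmetric matrix $F(x,y)=W(x,y)f(x,y)$. On the ring, (8) is simply

$$
FW=WF. \tag{12}
$$

The matrix $F$ preserves each eigenspace of $W$ and has no nonzero real eigenvalue. It therefore annihilates every one-dimensional eigenspace. In particular, **$f\ne0$ requires a repeated eigenvalue of $W$.**

Take $q=3$ and $F\ne0$. The positive unit Perron vector $\xi$ of $W$ spans the kernel of $F$. On its orthogonal complement, $F$ is a multiple of a quarter turn. A symmetric matrix commuting with a quarter turn is scalar. After rescaling $W$, we therefore have

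$$
W(x,y)=\xi_x\xi_y+\theta\,\delta_{xy},\qquad
f(x,x+1)=-f(x+1,x)=\frac{\kappa\,\xi_{x+2}}{\xi_x\xi_{x+1}}, \tag{13}
$$

with indices modulo $3$. Conversely, (13) satisfies (12).

**Theorem 4.** *Under the logit rule on a ring, the solvable three-strategy games that are not potential games are exactly those given by (10) and (13). Here $\xi$ is a positive unit vector, $\theta>-\min_x\xi_x^2$, and $\kappa\ne0$ satisfies $\max|f|<1/2$.*

The signs of $f$ form a cycle, so each of these games adds cyclic dominance to a potential game. Detailed balance fails, yet the stationary state is exactly (5). On the infinite chain, strategy $x$ has frequency $\xi_x^2$, and correlations at distance $j\ge1$ are proportional to $[\theta/(1+\theta)]^j$.

The simplest member has constant $W$. Its payoff is

$$
\Pi=T\ln\big[1+\kappa'(\text{wins}-\text{losses})\big],
$$

counting wins and losses against the neighbors. This example is solvable in every dimension when $|\kappa'|<1/k$, and its stationary state is uniform.

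For $d\ge2$, however, an invertible bond matrix forces $f=0$. Put $G=FW^{-1}$ and apply $W^{-1}$ to each argument of (8). This gives

$$
\sum_x\sum_jG(x,z_j)\prod_{i\ne j}\delta_{x,z_i}=0.
$$

Since $k\ge3$, the choices $z=(y,x,\dots,x)$ and $z=(x,\dots,x)$ show that $G=0$. Under the rules (1), an interacting Ising or Potts model in dimension $d\ge2$ can thus be the stationary state only of a potential game. This extends Godrèche's observation [10] to any number of strategies on these lattices.

## E. Discussion

For nearest-neighbor games with positive, symmetric rates, the search for a finite-range Hamiltonian reduces to the single local equation (7). Under logit updating, matrix games satisfy it only when they already have a potential. Punishment breaks this condition as soon as the fine differs from its cost.

The suggestion in [1] about cyclic games has a mixed answer. It fails for the standard Rock-Paper-Scissors matrix, and it holds for the family in Theorem 4.

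These results concern the Hamiltonian of the strategies themselves. They do not exclude representations with hidden variables, or closed formulas for particular observables, such as those known for a two-temperature Ising chain [13]. Symmetry between neighbors is essential, as the directed Ising models show [8,9].

Two questions remain open. We have not excluded the exceptional temperatures in Theorem 2(b), nor treated all degenerate matrices under the Fermi rule. We also do not know whether the exponent $m^2\ln m$ in Theorem 3 can be reduced to $m$.

## Methods

### The Fermi rule

By Section B we may take $d=1$, since replacing $A$ by $dA$ preserves the hypotheses of Theorem 2.

*Part (b).* Decompose

$$
A(x,y)=\alpha(x)+\alpha'(y)+A_s(x,y)+A_a(x,y),
$$

where $A_a$ is antisymmetric and has zero row and column sums. We expand the stationary state on a ring of six players in $\beta$. (For a related weak-selection expansion see [14].) Insert

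$$
\pi\propto1+\beta\sum_i\big[2\alpha(s_i)+A_s(s_i,s_{i+1})\big]+O(\beta^2) \tag{14}
$$

into (2). The result is

$$
D_i=\tfrac12\beta q\,\big[A_a(s_i,s_{i-1})+A_a(s_i,s_{i+1})\big]+O(\beta^2),
$$

whose first-order terms sum to zero. The chain at $\beta=0$ is irreducible, so (14) is the true expansion.

If the game is solvable at $\beta$, then $W(x,y)^6\propto\pi(x,y,x,y,x,y)$. Up to scale,

$$
W(x,y)=1+\beta\big[\alpha(x)+\alpha(y)+A_s(x,y)\big]+O(\beta^2).
$$

Its eigenvalues are $q+O(\beta)$ and $\beta\lambda_j+O(\beta^2)$, where the $\lambda_j$ are the $q-1$ eigenvalues in the hypothesis. These are distinct for small $\beta>0$. Equation (12) then gives $f=0$, contrary to the assumption that $A$ is not a potential game. So the game is not solvable at any sufficiently small $\beta>0$.

By Theorem 1, solvability is equivalent to $\Delta_i\Delta_j\ln\pi=0$ for all nonadjacent $i,j$ on the ring of six. These conditions are polynomial identities in the stationary probabilities. By the Markov chain tree theorem, those probabilities are rational functions of the numbers $e^{\beta A(x,y)}$, with integer coefficients and positive denominators.

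Solvability therefore amounts to the vanishing of finitely many sums $\sum_jc_je^{\beta t_j}$. In each sum the $c_j$ are integers, and the $t_j$ are distinct integer combinations of entries of $A$. At least one sum is not identically zero, by the result for small $\beta$. Such a sum has finitely many real zeros. If $A$ and $\beta>0$ are algebraic, it is nonzero by the Lindemann–Weierstrass theorem, which says that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. ∎

*Part (c).* Subtract a constant so that $A(x,x)=0$. Write $\beta A(x+1,x)=2u$ and $\beta A(x-1,x)=2v$. By (11), $u\ne v$.

Suppose the game is solvable. The stationary state determines $W$ up to scale, so $W$ and $f$ have the cyclic symmetry of $A$. Let $W$ equal $1$ on the diagonal and $e^{2\omega}$ elsewhere, and put $\varphi=f(x+1,x)$. Equation (7) at $(x|n)=(0|0,0)$ and $(2|0,1)$ gives

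$$
\tanh2u+\tanh2v=2\tanh2\omega,\qquad \tanh u+\tanh v=2\tanh\omega.
$$

With $\Omega=\tanh\omega$ and $R=\tanh u\tanh v$, the double-angle formula yields

$$
\Omega\,(R-3)(R-\Omega^2)=0.
$$

Here $|R|<1$, and $R=\Omega^2$ would imply $u=v$. Hence $\omega=0$ and $v=-u\ne0$.

Now $D(x|n)=\sum_y\tanh\frac\beta2[\Pi(x|n)-\Pi(y|n)]$. The cases $(1|0,0)$ and $(1|0,1)$ of (7) give

$$
2\varphi=\tanh2u+\tanh4u,\qquad \varphi=\tanh u+\tanh2u.
$$

Thus $\tanh4u=\tanh2u+2\tanh u$. For $u>0$ this contradicts

$$
\tanh4u<2\tanh2u<\tanh2u+2\tanh u.
$$

The case $u<0$ follows by oddness. ∎

### The lower bound on the error

We prove Theorem 3 by showing that an exceptionally accurate approximation would have to be almost nearest-neighbor.

*Reduction to a Markov chain.* Let $h_m$ be the conditional entropy of $s_0$ given the preceding $m$ sites under $\pi$. Put $e_m=h_m-\lim_jh_j$. Every $\nu$ in the theorem is a Markov chain with memory $m$, so its relative entropy rate is at least $e_m$.

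Let $\mu$ be the stationary chain with memory $m$ that agrees with $\pi$ on words of length $m+1$. It is reflection-invariant, and

$$
\mathrm{KL}(\pi_L\|\mu_L)=\sum_{j=m}^{L-1}(h_m-h_j)\le Le_m. \tag{15}
$$

For a word $s$ on an interval $\Lambda$, stationarity says

$$
\sum_{i\in\Lambda}\sum_{y\ne s_i}\sum_\zeta
\Big[\pi(s^{i\to y}\zeta)\,w(y\to s_i|n(i))-\pi(s\zeta)\,w(s_i\to y|n(i))\Big]=0. \tag{16}
$$

Here $s^{i\to y}$ is $s$ with $s_i$ replaced by $y$, and $\zeta$ ranges over the strategies at the two sites adjacent to $\Lambda$. The rates are bounded above and below, so (16) implies

$$
\pi(s^{i\to y})\le c|\Lambda|\,\pi(s) \tag{17}
$$

for a constant $c\ge1$. Consequently every word of length $L$ has probability at least $(qcL)^{-L}$.

Suppose that $e_m<m^{-Cm^2}$ for infinitely many $m$, with $C$ to be chosen. Consider a large such $m$, and put $L=4m+3$. By (15) and Pinsker's inequality,

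$$
\eta:=\max_{|s|\le L}\left|\frac{\mu(s)}{\pi(s)}-1\right|
\le(qcL)^L\sqrt{Le_m}\le m^{-Cm^2/3}. \tag{18}
$$

Below, $X\lesssim Y$ means $X\le m^{O(1)}Y$, where the exponent depends only on $q$ and the rates, and not on $C$.

*An approximate master equation.* Put $\phi_{i,y}=\Delta_i^y\ln\mu$, a function of the sites in $[i-m,i+m]$. By (17) and (18), $e^{\pm\phi_{i,y}}\lesssim1$. Define

$$
J_j=\max|\Delta_0\Delta_j\ln\mu|,\qquad J_j^*=\max_{t\ge j}J_t,
$$

where the first maximum is over all configurations and replacements. Then $J_j\lesssim1$, and $J_j=0$ for $j>m$.

Take $\Lambda=[-2m,2m]$, divide (16) by $\pi(s)$, and replace $\pi$ by $\mu$. The error is $\lesssim\eta$. For $|i|\le m$, the resulting term is $D_i$ from (2), with $-\Delta_i^yH$ replaced by $\phi_{i,y}$. By the Markov property, the terms with $i>m$ depend only on positive sites, and those with $i<-m$ only on negative sites. Therefore, for $2\le j\le m$,

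$$
\Big|\Delta_{-j}\Delta_j\sum_{|i|\le m}D_i\Big|\lesssim\eta. \tag{19}
$$

If $i$ is within distance one of $\pm j$, the rates in $D_i$ do not involve the site $\mp j$. Its contribution to (19) is thus $\lesssim J^*_{2j-1}$.

For every other $i$, the rates involve neither site. We use the identity

$$
\Delta_{-j}\Delta_je^{\phi}=e^\phi\big[(e^a-1)(e^b-1)+e^{a+b}(e^g-1)\big], \tag{20}
$$

where $a=\Delta_{-j}\phi$, $b=\Delta_j\phi$ and $g=\Delta_{-j}\Delta_j\phi$. For $\phi=\phi_{i,y}$,

$$
|a|\le J_{|i+j|},\qquad |b|\le J_{|i-j|},\qquad |g|\le2J_{2j}.
$$

All the exponentials in (20) and their reciprocals are $\lesssim1$. The terms with $i\ne0$ consequently contribute in total

$$
\lesssim\ \max_{1\le i\le j-2}J_{j+i}J_{j-i}+J^*_{2j-1},
$$

where an empty maximum is zero.

For $i=0$, choose a configuration and replacements with $|\Delta_{-j}\phi_{0,y}|=J_j$. Replace the right half of the configuration by the mirror image of the left half. Changing a site $t\in[1,m]$ alters this mixed difference by at most $2J_{j+t}$, and more distant sites have no effect. Its absolute value therefore remains at least $J_j-2mJ^*_{j+1}$.

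Make the same replacement at $j$ as at $-j$. Then $a=b$ in (20) for every $y$, so the product terms are again squares. We conclude that, for a constant $C_0\ge0$ independent of $C$,

$$
\big(J_j-2mJ^*_{j+1}\big)_+^2\le m^{C_0}
\Big[\max_{1\le i\le j-2}J_{j+i}J_{j-i}+J^*_{2j-1}+\eta\Big]. \tag{21}
$$

*Choosing the distance.* Put $Q=m^{C_0+2}$, and choose $j\in[2,m]$ to maximize $V=J_jQ^{j^2}$. Suppose that $V>1$. Since $J_t\le VQ^{-t^2}$ for every $t\ge2$,

$$
J^*_{j+1}\le\frac{J_j}{4m},\qquad
J_{j+i}J_{j-i}\le\frac{J_j^2}{Q^2}\quad(1\le i\le j-2),\qquad
J^*_{2j-1}\le\frac{J_j^2}{Q}.
$$

The last inequality uses $V>1$ and $(2j-1)^2\ge2j^2+1$. For large $m$, (21) now gives

$$
\eta\ge\frac{J_j^2}{8m^{C_0}}\ge\frac{Q^{-2m^2}}{8m^{C_0}}.
$$

With $C=9(C_0+2)$, this contradicts (18). Hence $V\le1$, and $\sum_{j\ge2}J_j\to0$ along our sequence of values of $m$.

*Passing to the limit.* The conditional law of $s_0$ under $\mu$, given all other sites, is now within a factor $1+o(1)$ of a law depending only on $s_{-1}$ and $s_1$. On any fixed interval, $\mu$ agrees with $\pi$ once $m$ is large. Thus $\pi$ is a nearest-neighbor Markov field with positive, translation-invariant conditional probabilities. On $\mathbb Z$, such a field with finitely many states is a stationary Markov chain of memory one [15, Theorem 3.5].

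By reflection invariance, its word probabilities are products of symmetric bond weights $W$, with a factor at each end. After division by $\pi(s)$, the interior terms of (16) are given by (6). Each end term depends only on the two sites at that end.

As in Section A, a mixed difference gives (7). Comparing constant words of consecutive lengths gives $f(x,x)=0$. Changing the middle letter of a long constant word then shows that $f$ is antisymmetric. The game is solvable, a contradiction.

We have shown that $e_m\ge m^{-Cm^2}$ for all large $m$. Since $e_m$ is nonincreasing, it is positive for every $m$. Enlarging $C$ covers all $m\ge2$. ∎
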